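\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cl}{\mathcal{C}}

\title{Short Proofs for Half-Space Separation\\ in Finite Closure Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seiffarth, Horv\'ath, and Wrobel proved that half-space separation in finite
closure systems is NP-complete, and that shortest paths in a graph without a
$K_{2,3}$ minor define a Kakutani closure system. Their proofs depend on the
hardness of convex graph partitioning and on Chepoi's theorem about the Pasch
axiom, respectively. We give short proofs that use neither. For the first result,
we read a CNF formula as a closure operator whose separating half-spaces are the
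satisfying assignments. A second direct reduction covers the special case of
graphs. For the second result, we show that a non-convex shadow of a convex set
yields a $K_{2,3}$ minor. This argument allows arbitrary positive edge lengths, and
in that generality the forbidden minor condition is also necessary.
\end{abstract}

\section{Introduction}

Let a closure system over a finite set $E$ be given by its closure operator, and let
$A,B\subseteq E$. The \emph{half-space separation} problem asks whether $E$ can be
split into two closed sets, one containing $A$ and the other containing $B$.
Seiffarth, Horv\'ath, and Wrobel~\cite{SHW} introduced it as a finite counterpart of
linear separation in machine learning. Unlike for finite point sets in
$\mathbb{R}^d$, disjoint closures do not guarantee a separation. Closure systems in
which they do are called \emph{Kakutani}.

The leading result of~\cite{SHW} (Theorem~1 there) is that half-space separation is
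NP-hard, and NP-complete for closure operators computable in polynomial time. The
main structural result (Theorem~7 there) is that the closure system defined by the
shortest paths of a graph is Kakutani if the graph has no $K_{2,3}$ minor. These are
the two theorems of that paper whose proofs import a substantial outside result. We
prove both in full. The only result our proofs import is the NP-completeness of SAT
and 3SAT.

For the hardness theorem, we take the literals of a formula and the two truth values
as the ground set. A set generates everything if it is inconsistent or falsifies a
clause, and it is closed otherwise. No graph, gadget, or intermediate problem is
needed. The proof in~\cite{SHW} also shows hardness for closure systems over
\emph{graphs}, and the theorem is often quoted in that form. We therefore prove this
form as well, by a many-one reduction with two three-vertex paths per clause.

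For the forbidden minor theorem, we consider the \emph{shadow} of a convex set $A$
seen from a vertex $p$, that is, the set of vertices reached from $p$ by a shortest
path meeting $A$. If a shadow is not convex, then one of the two degree-three branch
sets of a $K_{2,3}$ minor is found inside it and the other outside it. Their
disjointness is thus automatic. Once shadows are known to be convex, the Kakutani
property follows in a few lines.

Section~\ref{sec:related} compares these arguments with the earlier ones, and
Section~\ref{sec:prelim} contains the definitions. The hardness theorem is proved in
Section~\ref{sec:hss}. Section~\ref{sec:kakutani} derives separation from the
convexity of shadows. The two results on graphs are proved in
Section~\ref{sec:domain}, and Section~\ref{sec:conclusion} ends with two questions.

\section{Related Work}\label{sec:related}

The hardness proof in~\cite{SHW} is a Turing reduction from the problem of
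partitioning a graph into two non-empty convex sets. Its difficulty lies in the
NP-completeness of that problem, due to Artigas, Dantas, Dourado, and
Szwarcfiter~\cite{ADDS}. The simplest earlier proof we know for abstract closure
systems is by Elaroussi, Nourine, and Vilmin~\cite[Theorem~7]{ENV}. They reduce from
the $2$-coloring of $3$-uniform hypergraphs, shown to be NP-complete by
Lov\'asz~\cite{Lovasz}, and they obtain hardness even for Carath\'eodory number~$3$.
Section~\ref{sec:hss} shares their idea of writing the constraints directly into a
closure operator. Their reduction is already short, and what we save is the passage
from satisfiability to hypergraph coloring. The closure systems we use are called
\emph{simplicial} in~\cite{Chepoi24}. For graphs, recent
papers~\cite{Chepoi24,Nair} still refer to the proof via~\cite{ADDS,SHW}, and we
know of no other.

Ellis~\cite{Ellis} related the Kakutani property to the Pasch axiom, and
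Chepoi~\cite{Chepoi94} proved that the two are equivalent for all interval
convexities (see also~\cite{Kubis,Vel}). The only earlier proof of the forbidden
minor theorem that we know is the one in~\cite{SHW}. It applies Chepoi's theorem to
obtain five vertices violating the axiom. One then has to show that these are
pairwise distinct and to control the intersections of four shortest paths among
them.

Shadows are due to Chepoi, as is the fact that their convexity characterizes the
Kakutani property; see~\cite{Chepoi94} and~\cite[Theorem~3]{Chepoi24}.
Lemma~\ref{lem:separation} is a version of his criterion. We claim no novelty for
it, and we include its short proof to show that it conceals no work. Shadows of
single vertices, defined by shortest paths as below, were recently studied
in~\cite{Smooth}. The new step is Lemma~\ref{lem:shadow}, which obtains the minor
directly from a non-convex shadow.

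\section{Preliminaries}\label{sec:prelim}

All ground sets and graphs are finite.

\paragraph{Closure Systems}
A \emph{closure operator} on $E$ is a map $\rho:2^E\to 2^E$ such that
$X\subseteq\rho(X)=\rho(\rho(X))$ for all $X$, and $\rho(X)\subseteq\rho(Y)$ for all
$X\subseteq Y$. Its fixed points are the \emph{closed} sets. They form the
\emph{closure system} $(E,\cl_\rho)$.

\paragraph{Separation in Closure Systems}
A set $H\subseteq E$ is a \emph{half-space} if $H$ and $H^c=E\setminus H$ are both
closed. It \emph{separates} $A$ from $B$ if $A\subseteq H$ and $B\subseteq H^c$.
This holds if and only if it separates $\rho(A)$ from $\rho(B)$. The closure system
is \emph{Kakutani} if any two disjoint closed sets are separated by a half-space.

\paragraph{Closure Systems over Graphs}
Let $G$ be an undirected graph with vertex set $V$. A \emph{geodesic} is a shortest
path between its two ends, and $I(u,v)$ is the set of all vertices on geodesics
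between $u$ and $v$. A set $A\subseteq V$ is \emph{convex} if $I(u,v)\subseteq A$
for all $u,v\in A$. The convex sets form a closure system $(V,\cl_\gamma)$. Its
operator $\gamma$ is computed in polynomial time by repeatedly adding the sets
$I(u,v)$. Subpaths of geodesics are geodesics, and replacing a subpath of a geodesic
by another geodesic with the same ends gives a geodesic again.

We write $G[U]$ for the subgraph induced by $U$. Suppose that $X,Y\subseteq V$ are
disjoint, that $G[X]$ and $G[Y]$ are connected, and that three vertices outside
$X\cup Y$ each have a neighbor in $X$ and a neighbor in $Y$. Contracting $X$ and $Y$
then shows that $K_{2,3}$ is a minor of $G$.

\section{Half-Space Separation in Closure Systems}\label{sec:hss}

We begin with the decision problem of~\cite{SHW}.

\begin{problem}[\textsc{Half-Space Separation}, HSS]
\emph{Given} a closure operator $\rho$ on $E$ and non-empty sets $A,B\subseteq E$,
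\emph{decide} whether some half-space separates $A$ from $B$.
\end{problem}

Recall that satisfiability of formulas in conjunctive normal form (SAT) is
NP-complete, also when every clause has three literals (3SAT)~\cite{Cook,GJ}.

\begin{theorem}[\cite{SHW}]\label{thm:hard}
HSS is NP-hard. For closure operators computable in polynomial time, it is
NP-complete.
\end{theorem}

\begin{proof}
A proposed half-space can be checked with two calls of $\rho$, which gives
membership in NP. For hardness, let $\varphi$ be a CNF formula, with clauses regarded
as sets of literals. Let $E$ consist of the literals $x,\neg x$ of all its variables
and two further elements $a$ (true) and $b$ (false). Define
\[
\rho(X)=
\begin{cases}
E & \text{if $X\supseteq\{x,\neg x\}$ for a variable $x$,}\\
  & \quad\text{or $X\supseteq C\cup\{b\}$ for a clause $C$,}\\
X & \text{otherwise.}
\end{cases}
\]
The condition of the first case is inherited by supersets, so $\rho$ is a closure
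operator. It is computable in polynomial time from $\varphi$.

Let $a\in H$ and $b\in H^c$. Neither set equals $E$, so both are closed if and only
if neither falls under the first case. This says that $H$ contains exactly one
literal of each variable and at least one literal of each clause. Hence the
half-spaces separating $\{a\}$ from $\{b\}$ correspond exactly to the satisfying
assignments of $\varphi$.
\end{proof}

\begin{remark}
If $\rho$ is available only as an oracle, the same construction gives an
unconditional lower bound, by an adversary argument like that
of~\cite[Theorem~5]{SHW}. Let $\varphi$ consist of all $2^n$ clauses that contain
exactly one literal of each of $n$ variables. It is unsatisfiable. Deleting any
clause $C$ makes it satisfiable and changes $\rho$ only at $C\cup\{b\}$ and
$C\cup\{a,b\}$. A correct deterministic algorithm must query one of these two sets
for every $C$, so it makes at least $2^n=2^{|E|/2-1}$ calls.
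\end{remark}

\section{Kakutani Closure Systems}\label{sec:kakutani}

We turn to a condition under which a separation always exists. Let $G$ be a
connected graph. The \emph{shadow} of $A\subseteq V$ seen from $p\in V$ is
\[
A/p=\{x\in V: I(p,x)\cap A\neq\emptyset\}.
\]
Note that $A\subseteq A/p$, and that $x\in A/p$ if and only if $p\in A/x$.

\begin{lemma}[cf.~\cite{Chepoi94}]\label{lem:separation}
If all shadows of convex sets of a connected graph are convex, then
$(V,\cl_\gamma)$ is Kakutani.
\end{lemma}

\begin{proof}
Let $A,B$ be disjoint convex sets, and let $H$ be a maximal convex set that contains
$A$ and is disjoint from $B$. By maximality, every shadow of $H$ that contains a
vertex outside $H$ meets $B$.

Suppose that $H^c$ is not convex, that is, $x\in H/y$ for some $x,y\notin H$. Then
$H/y$ contains some $b\in B$. Thus $y\in H/b$, and so $H/b$ contains some $b'\in B$.
This means that $I(b,b')$ meets $H$, although $I(b,b')\subseteq B$. Hence $H$ is a
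half-space separating $A$ from $B$.
\end{proof}

\section{Domain Specific Results}\label{sec:domain}

We first verify the hypothesis of Lemma~\ref{lem:separation} for graphs without a
$K_{2,3}$ minor. We then prove that separation is hard in general graphs.

\subsection{Closure Systems over Graphs without a
\texorpdfstring{$K_{2,3}$}{K(2,3)} Minor}

\begin{lemma}\label{lem:shadow}
Let $A$ be a convex set and $p$ a vertex of a connected graph $G$. If $A/p$ is not
convex, then $G$ has a $K_{2,3}$ minor.
\end{lemma}

\begin{proof}
Put $S=A/p$ and $T=V\setminus S$. If a geodesic starting at $p$ passes through
$s\in S$, its part up to $s$ can be replaced by a geodesic meeting $A$. Therefore
\begin{equation}\label{eq:stay}
\text{a geodesic starting at $p$ stays in $S$ once it has reached $S$.}
\end{equation}

Let $Q$ be a shortest geodesic among those that have both ends in $S$ and are not
contained in $S$. Call its ends $x$ and $y$. It has inner vertices, and by
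minimality they all lie in $T$. By~\eqref{eq:stay}, geodesics from $p$ to vertices
of $T$ lie in $T$, so $p\in T$ and $G[T]$ is connected. As $A$ is a convex subset of
$S$, it cannot contain both $x$ and $y$. We may assume that $y\notin A$.

Choose geodesics $P_x$ and $P_y$ from $p$ to $x$ and to $y$ that meet $A$. Then
\begin{equation}\label{eq:avoid}
x\notin P_y\quad\text{and}\quad y\notin P_x,
\end{equation}
since otherwise replacing the part between $x$ and $y$ by $Q$ would
contradict~\eqref{eq:stay}. Let $a$ be a vertex of $P_y$ in $A$, and let $t$ be the
last vertex of $P_y$ in $T$. By~\eqref{eq:stay}, the distinct vertices $t,a,y$ occur
on $P_y$ in this order. Moreover, $t\notin Q$. Otherwise, following $Q$ from $x$ to
$t$ and then $P_y$ from $t$ to $y$ would give a geodesic whose part from $x$ to $a$
contradicts the minimality of $Q$.

We can now define the following two disjoint sets:
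\begin{align*}
X&=\text{the component of $G[T\setminus\{t\}]$ containing the inner vertices of $Q$,}\\
Y&=\text{the component of $G[S\setminus\{x,y\}]$ containing $a$.}
\end{align*}
It remains to see that each of $x,y,t$ has a neighbor in both.

The vertices $x$ and $y$ have neighbors in $X$ along $Q$, and $t$ has one because
$G[T]$ is connected. The part of $P_y$ strictly between $t$ and $y$ lies in
$S\setminus\{x,y\}$ and contains $a$, so $t$ and $y$ have neighbors in $Y$. Finally,
walk from $x$ back along $P_x$ to $A$, and then along a geodesic inside $A$ to $a$.
This walk lies in $S$ by~\eqref{eq:stay}, and it avoids $y$ by~\eqref{eq:avoid} and
$y\notin A$. The vertex following its last visit to $x$ is therefore in $Y$.
\end{proof}

\begin{theorem}[\cite{SHW}]\label{thm:minor}
If a graph $G$ has no $K_{2,3}$ minor, then $(V,\cl_\gamma)$ is Kakutani.
\end{theorem}

\begin{proof}
A set is convex if and only if its intersection with every component is convex, so
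we may separate in each component on its own. For connected graphs, combine
Lemmas~\ref{lem:separation} and~\ref{lem:shadow}.
\end{proof}

As noted in~\cite{SHW}, complete graphs show that the converse fails. Our proof,
however, never uses that the edges have unit length. Allowing the lengths to vary
restores the converse.

\begin{corollary}\label{cor:weights}
A graph has no $K_{2,3}$ minor if and only if its convex sets form a Kakutani
closure system for every choice of positive edge lengths.
\end{corollary}

\begin{proof}
The proofs above hold word for word with positive edge lengths. For the converse, we
use that a minor of maximum degree at most three is always present as a
subdivision~\cite[Section~1.7]{Diestel}. Take a subdivision of $K_{2,3}$ with sides
$\{u_1,u_2\}$ and $\{v_1,v_2,v_3\}$, and realize the metric of $K_{2,3}$ in the usual
way (cf.~\cite{CMY}): each of the six subdivided edges gets total length~$1$, and all
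other edges get length~$3$. A convex set containing two of the $v_i$ then contains
$u_1$ and $u_2$, and hence all three $v_i$. One side of every partition into two
sets contains two of the $v_i$. So no half-space separates the convex sets $\{v_1\}$
and $\{v_2\}$.
\end{proof}

\subsection{Closure Systems over Arbitrary Graphs}

The last theorem is the graph version of Theorem~\ref{thm:hard}. Clauses are split by
an auxiliary variable, as in the textbook reduction from 3SAT to not-all-equal
satisfiability.

\begin{theorem}[\cite{SHW}]\label{thm:graphs}
HSS is NP-complete for the closure systems $(V,\cl_\gamma)$ of graphs.
\end{theorem}

\begin{proof}
Membership in NP holds as in Theorem~\ref{thm:hard}. Let $\varphi$ be a 3SAT
instance, and let $a,b$ be two new symbols. For each clause
$\ell_1\vee\ell_2\vee\ell_3$, introduce a new variable $y$ and the two triples
\[
(\ell_1,y,\ell_2)\qquad\text{and}\qquad(y,a,\ell_3).
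\]
Regard $a$ as true and $b$ as false. Call a truth assignment \emph{good} if the middle
entry of every triple has the same value as at least one outer entry. A good
assignment satisfies $\varphi$: one of $y,\ell_3$ is true, and if $y$ is true, so is
one of $\ell_1,\ell_2$. Conversely, a satisfying assignment becomes good on setting
$y=\ell_1\vee\ell_2$.

Let $K$ consist of $a$, $b$, and both literals of every old and new variable. Join
all pairs in $K$ except the pairs $\{x,\neg x\}$. For each triple $(k_1,k_2,k_3)$,
add a path $v_1v_2v_3$ on three new vertices, together with the three edges
$v_ik_i$, which we call \emph{spokes}. We claim that a half-space of this graph
separates $\{a\}$ from $\{b\}$ if and only if there is a good assignment.

Given such a half-space, call its vertices true and the others false. An induced
path on three vertices is a geodesic, so its middle vertex has the value of at least
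one of its ends. The paths $x,a,\neg x$ and $x,b,\neg x$ show that $x$ and $\neg x$
have opposite values. The ends of a spoke $vk$, with $k\in K$, have equal values.
Otherwise the vertex $c\in\{a,b\}$ with the value of $v$ would give an induced path
$v,k,c$ violating the rule. The paths $v_1v_2v_3$ now show that the assignment is
good.

Conversely, extend a good assignment to all vertices by giving both ends of every
spoke the same value. Let $P$ be a geodesic whose ends have equal values. We must
show that the value is constant on $P$. If $P$ avoids $K$, it is part of some path
$v_1v_2v_3$, and this follows from goodness. If $P$ meets $K$ and has exactly $r$ ends
outside $K$, then it contains at least $r$ spokes. Its length is at most $r+1$,
because two vertices of $K$ with the same value are equal or adjacent. So the value
changes at most once along $P$. As the ends agree, it does not change at all.
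\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

Corollary~\ref{cor:weights} shows that $K_{2,3}$ is the exact obstruction to the
Kakutani property when the edge lengths are arbitrary. It is natural to ask which
directed graphs have the corresponding property. Our argument does not carry over as
it stands, since Lemma~\ref{lem:separation} uses the symmetry $I(u,v)=I(v,u)$.

The graphs in the proof of Theorem~\ref{thm:graphs} have diameter at most four, and
the sets to be separated are the two ends of an edge. These graphs contain large
cliques, however. We do not know whether a comparably short reduction exists for
graphs of bounded degree.

\end{document}
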